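# When minimizing the generalization error recovers the coefficients: consistency of penalized regression without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a penalty chosen for out-of-sample prediction also gives consistent coefficients when the regressors are merely not perfectly collinear. For infinitely many Gaussian regressors and an arbitrary norm penalty, we give a sufficient condition that involves only the penalized fit to pure noise. Under it, the lasso, ridge and bridge estimates tuned by validation or $K$-fold cross-validation converge in the penalty norm for every true coefficient vector. No sparsity, smoothness or eigenvalue lower bound is assumed. For validated ridge regression with eigenvalues $\mu_k$ whose successive ratios are monotone, we find the exact boundary: $\mathcal L_2$-consistency holds for every coefficient vector if and only if $\mu_k\sum_{j>k}\mu_j=O(\sum_{j>k}\mu_j^2)$. Consistency therefore fails both when the eigenvalues decay too slowly and when they decay too quickly. Lastly, we prove that the one-standard-error rule is consistent on both sides of the boundary.

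## 1 Introduction

Econometricians distinguish between predicting an outcome and estimating the coefficients that generate it (Mullainathan and Spiess, 2017). Penalized regression is used for both purposes but is usually tuned for the first. The penalty is chosen to minimize the **empirical generalization error** (eGE), the mean squared error on held-out data.

Xu, Hong and Fisher (2016) propose that this choice also serves the second purpose. Without perfect collinearity, the true coefficient vector is the only minimizer of the population error. The minimizer of the eGE should then converge to it, whichever norm is penalized and even when regressors outnumber observations. Their bounds, however, divide by a minimal or sparse eigenvalue, and for $n<p$ they treat only the lasso.

We examine the proposal under identification alone. The number of regressors is infinite, so $n<p$ at every sample size. Two coefficient vectors may then be far apart while their predictions differ by less than the test set can detect. A small prediction error no longer implies a small coefficient error, and the answer depends on the order in which the penalized path fits the noise.

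### 1.1 Traditional approach to tuning the penalty

For a sample $(Y,X)$ of size $n$ and a norm $\|\cdot\|$, a penalized estimate is

$$b_\lambda\in\arg\min_b\ \frac1n\|Y-Xb\|_2^2+\lambda\|b\|.\tag{1}$$

The $\ell_\gamma$ norm gives the lasso for $\gamma=1$, the ridge path for $\gamma=2$ and the bridge paths for other $\gamma>1$.

**Algorithm 1: Tuning by eGE minimization**

1. Split the sample once into a training set and a test set (validation), or into $K$ folds that serve in turn as the test set (cross-validation).
2. For each $\lambda$ in a grid, compute $b_\lambda$ on each training set and its eGE on the corresponding test set.
3. Let $\mathrm{CV}(\lambda)$ be the average eGE and let $\hat\lambda$ minimize it.
4. Report $b_{pen}=b_{\hat\lambda}$, computed on a training set or refitted on the full sample.

The prediction error of such procedures has been studied extensively; see van der Vaart, Dudoit and van der Laan (2006), Caponnetto and Yao (2010) and, for generalized cross-validation, Shinkyu (2026). Guarantees for the coefficients, such as those of Chetverikov, Liao and Chernozhukov (2021) for the lasso, assume eigenvalue lower bounds.

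The closest work without such bounds concerns linear estimators in inverse problems with polynomially decaying spectra. Wahba (1977), Wahba and Wang (1990) and Lukas (1993) study stronger losses at the minimizer of the expected prediction or cross-validation criterion. Jahn and Kirilin (2025) treat generalized cross-validation for spectral cut-off. In kernel regression, adaptation in the coefficient norm is obtained by replacing validation with a balancing principle (De Vito, Pereverzyev and Rosasco, 2010; Blanchard, Mathé and Mücke, 2019). We know of no earlier result that covers general penalties or locates the boundary of consistency.

### 1.2 Major results and contribution

The **first contribution** is a consistency theorem for Algorithm 1 with a general norm penalty (Theorem 1). Its condition, *gradual overfitting*, does not involve the true coefficients. It holds whenever the unit ball of the penalty has polynomial metric entropy with exponent below 2. For ridge regression it also holds under geometric eigenvalue decay, where a consistent and an inconsistent estimate can differ in prediction error by only $O(1/n)$.

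The **second contribution** is the exact boundary for ridge regression with a regular spectrum (Theorem 2). Beyond it, for a generic coefficient vector, the validated estimate is not even bounded in probability. Identification alone is thus not enough for eGE minimization.

The **third contribution** is a remedy. The one-standard-error rule of Breiman et al. (1984) is consistent whether or not overfitting is gradual (Theorem 3).

Section 2 sets out the model and the condition, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in Appendix 1.

## 2 Generalization error and the fit to pure noise

### 2.1 The model and assumptions

**Definition 1 (Penalty norm and prediction norm).** Coefficients lie in an infinite-dimensional normed space $(\mathcal B,\|\cdot\|)$ with closed unit ball $U$. For a regressor vector $x$, let $\langle a,b\rangle=\mathbb E[(x\cdot a)(x\cdot b)]$. The **prediction norm** is $|b|=\langle b,b\rangle^{1/2}$.

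**Assumptions**

- **A1.** Observations are i.i.d. with $y=x\cdot\beta+u$ and $\beta\in\mathcal B$. The regressors are centered and jointly Gaussian. The error $u$ is independent of $x$, with mean zero and variance $\sigma^2\in(0,\infty)$.
- **A2.** There is no perfect collinearity: $|b|>0$ for $b\neq0$. Under the prediction norm, $U$ is compact and the linear map $b\mapsto x\cdot b$ is almost surely continuous on $U$.
- **A3.** Either the test fraction converges to a limit in $(0,1)$, or there are $K$ equal folds with $K$ fixed. The grid is a deterministic subset of $(0,\infty)$ with polynomially many points, and it meets every closed subinterval of $[0,1]$ of length $n^{-4}$.
- **A4.** If $|b_m-b|\to0$ and $\limsup\|b_m\|\le\|b\|$, then $\|b_m-b\|\to0$.

A2 ensures that (1) has a solution, and ties may be broken by any measurable rule. A4 is the Radon–Riesz property familiar from regularization theory (Engl, Hanke and Neubauer, 1996). For the usual penalties, A2 and A4 ask for little beyond a well-defined and identified model.

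**Lemma 1 (The $\ell_\gamma$ penalties).** *Let $\mathcal B=\ell_\gamma$, with Gaussian regressors and no perfect collinearity. Then A2 and A4 hold if $\gamma=1$ and $x_j\to0$ almost surely, or if $1<\gamma<\infty$ and $\sum_j\mathrm{var}(x_j)^{\gamma/(2\gamma-2)}<\infty$.*

Standardizing the regressors gives the same model with a weighted penalty.

### 2.2 Gradual overfitting

**Definition 2 (The pure-noise fit).** Let $G$ be a random linear functional distributed as $v\mapsto x\cdot v$. For $t>0$, put

$$f_t=\arg\max_{v\in\mathcal B}\ \{2G(v)-|v|^2-2t\|v\|\},\qquad \rho(t)=\mathbb E\|f_t\|,\qquad d(t)=\mathbb E|f_t|^2,$$

and let $f_\infty=0$. Overfitting is **gradual** if, for some $c>0$ and all sufficiently small $t$,

$$\rho(2t)\ge c\,\rho(t)\qquad\text{and}\qquad t\rho(t)\ge c.\tag{2}$$

**Lemma 2 (Properties of the pure-noise fit).** *Under A1 and A2, $f_t$ exists and is unique, and $d(t)<\infty$. Moreover:*

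1. *$G(v)-\langle f_t,v\rangle\le t\|v\|$ for all $v$, with equality at $v=f_t$.*
2. *$\|f_t\|$ is nonincreasing, and $|f_s|^2-|f_t|^2=2\int_s^t\|f_z\|\,dz$ for $0<s<t\le\infty$. Hence $d(t)=2\int_t^\infty\rho$.*
3. *Let $Z=(|f_s|^2-|f_t|^2)^{1/2}$ and $m=d(s)-d(t)$. Then $\mathrm{var}(Z)\le1$ and $P(Z^2\notin[m/2,2m])\le Ce^{-m/C}$ for a universal constant $C$.*

Two comments help to interpret (2).

- (*Meaning*) The number $d(t)$ is the effective number of noise parameters fitted at penalty $t$. They enter at rate $2t\rho(t)$ as $\log t$ falls. Condition (2) says that this rate neither jumps nor approaches zero.
- (*Earlier uses*) Quantities like $d(t)$ appear in the denoising bounds of Oymak and Hassibi (2016) and the noise barrier of Bellec (2018). Concentration of the prediction error itself is shown by Bellec and Tsybakov (2017). Part 3 gives concentration for its *increments*, which may be much smaller.

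## 3 Asymptotic properties of penalized regression under eGE minimization

### 3.1 Outline of the argument

In this subsection, the next one and the proofs, $n$ is the size of the sample on which (1) is solved. We condition on the errors. Their mean square $\sigma_n^2$ tends to $\sigma^2$ in probability, so by passing to subsequences we may treat it as a convergent deterministic sequence. The same applies to each test set.

Put

$$h=\frac{\sqrt n\,(b-\beta)}{\sigma_n},\quad\theta=\frac{\sqrt n\,\beta}{\sigma_n},\quad t=\frac{\sqrt n\,\lambda}{2\sigma_n},\quad G(v)=\frac{u^TXv}{\|u\|_2},\quad\langle a,b\rangle_n=\frac{(Xa)^TXb}{n}.$$

This $G$ has the law required in Definition 2. Problem (1) becomes

$$h_t\in\arg\max_h\ \{D(h)-2t\|\theta+h\|\},\qquad D(h)=2G(h)-|h|_n^2.\tag{3}$$

We write $D_t=D(h_t)$ and call $e_t=\|\theta+h_t\|-\|\theta\|$ the **excess norm**.

Prediction consistency is easy to obtain, so by A4 the task is to keep the excess norm at $o_P(\sqrt n)$. We compare each under-shrunk estimate with a fixed estimate whose excess norm is small but nonnegative. The second estimate's error is almost nonnegatively aligned with the difference between the two. The loss in prediction is therefore comparable to their squared distance. Under (2), that distance is large enough for the test set to detect.

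### 3.2 Necessary propositions

For $\eta>0$, let $t(\eta)=\inf\{t:\rho(t)\le\eta\sqrt n\}$.

**Proposition 1 (Size of the coefficient error).** *Assume A1, A2 and (2). For each $\alpha>0$ there are $c_\alpha>0$ and a finite function $\varphi_\alpha$, with $\varphi_\alpha(\eta)\to0$ as $\eta\to0$, such that the following holds. For every fixed $\eta>0$ and every deterministic $t\in[t(\eta),2t(\eta)]$, with probability at least $1-\alpha-o(1)$,*

$$\|h_t\|\ge c_\alpha\eta\sqrt n\qquad\text{and}\qquad e_t\le\varphi_\alpha(\eta)\sqrt n.$$

*Also $t\sqrt n=O(d(t))$, $d(t)=o(\sqrt n)$ and $|h_t|^2=O_P(d(t))$.*

**Proposition 2 (The test set rejects under-shrinkage).** *Assume A1–A3 and (2). For all $\alpha,\varepsilon_0>0$ there is $\omega_0>0$ with the following property. Fix $\varepsilon\ge\varepsilon_0$, $\eta>0$ and a grid point $t_1\in[t(\eta),2t(\eta)]$. Outside an event of probability $\alpha+o(1)$, the inequalities*

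$$e_{t_1}\ge0\qquad\text{and}\qquad\|h_{t_1}\|\le\omega_0\varepsilon\sqrt n\tag{4}$$

*imply that every grid point $t\le2t(\varepsilon)$ has a strictly larger eGE than $t_1$.*

### 3.3 Main results

#### 3.3.1 Case: any norm penalty

**Theorem 1 (Consistency under validation and cross-validation).** *Assume A1–A3 and that overfitting is gradual. Let $b_{pen}$ be any of the estimates in Algorithm 1. Then, for every $\beta\in\mathcal B$:*

1. *$\|b_{pen}\|=O_P(1)$ and $|b_{pen}-\beta|\to0$ in probability.*
2. *If A4 also holds, then $\|b_{pen}-\beta\|\to0$ in probability.*

For $\ell_\gamma$ penalties with $1\le\gamma\le2$, part 2 implies $\mathcal L_2$-consistency. The grid may extend arbitrarily close to $\lambda=0$, and no bound on $\|\beta\|$ needs to be known.

**Corollary 1 (Polynomial entropy).** *Assume A1 and A2. Suppose that the logarithm of the number of prediction-norm balls of radius $r$ needed to cover $U$ is of exact order $r^{-a}$ as $r\to0$, with $0<a<2$. Then overfitting is gradual.*

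#### 3.3.2 Case: ridge regression

Let $\mathcal B=\ell_2$, and let $\mu_1\ge\mu_2\ge\dots>0$ be the summable eigenvalues of the covariance of $x$. Consider the condition

$$\sup_k\ \frac{\mu_k\sum_{j>k}\mu_j}{\sum_{j>k}\mu_j^2}<\infty.\tag{5}$$

**Theorem 2 (The boundary of $\mathcal L_2$-consistency).** *Assume A1–A3.*

1. *If (5) holds, then overfitting is gradual, and $b_{pen}$ is $\mathcal L_2$-consistent for every $\beta\in\ell_2$.*
2. *Suppose that (5) fails, $\mu_k/\mu_{k+1}$ is eventually monotone, and the errors are Gaussian. Let $b_{pen}$ be the training-set estimate chosen by validation. There is $\alpha_0>0$ such that, for all $\beta$ outside a meagre subset of $\ell_2$,*

$$\limsup_{n\to\infty}P(\|b_{pen}\|_2>M)\ge\alpha_0\qquad\text{for every }M.$$

Failure occurs in two ways.

- (*Slow decay*) Many weak directions absorb noise at little cost in prediction. Validation accepts a very large coefficient error in return for a small reduction in bias.
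- (*Fast decay*) A single extra direction can carry an arbitrarily large coefficient while costing $O(1/n)$ in prediction. The test set admits it with probability bounded away from zero.

#### 3.3.3 Case: the one-standard-error rule

This rule replaces $\hat\lambda$ by the largest grid point satisfying $\mathrm{CV}(\lambda)\le\mathrm{CV}(\hat\lambda)+s_n$.

**Theorem 3 (Consistency without gradual overfitting).** *Assume A1–A4. Let $s_n$ be a possibly random tolerance with $s_n=o_P(1)$ and $1/s_n=O_P(\sqrt n)$. Then, for every $\beta\in\mathcal B$, the resulting training-set and refitted estimates converge to $\beta$ in the penalty norm, in probability. If $0<\mathrm{var}(u^2)<\infty$, the usual standard error of $\mathrm{CV}(\hat\lambda)$ is such a tolerance.*

The rule acts as an out-of-sample version of the discrepancy principle (Engl, Hanke and Neubauer, 1996) that does not require $\sigma$.

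## 4 Examples

Table 1 applies Theorems 2 and 3 to validated ridge regression with Gaussian errors.

**Table 1: $\mathcal L_2$-consistency for every $\beta\in\ell_2$**

| Eigenvalues $\mu_j$ | Condition (5) | Minimum eGE | One-standard-error rule |
|---|---|---|---|
| $1/(j\log^2(j+1))$ | fails | no | yes |
| $j^{-a}$, $a>1$ | holds | yes | yes |
| $\exp(-j^a)$, $0<a\le1$ | holds | yes | yes |
| $1/j!$, or $\exp(-j^a)$ with $a>1$ | fails | no | yes |

The first row is a spectrum for which Bartlett et al. (2020) show that interpolation predicts consistently. Here, overfitting that is harmless for prediction makes validation unreliable for estimation.

For the lasso and bridge estimators, let $\mathrm{var}(x_j)\asymp j^{-\nu}$, and let the correlation operator be bounded and boundedly invertible. Lemma 1 applies when $\nu>2(1-1/\gamma)$. The $k$th entropy number of $U$ is of order $k^{-(\nu/2-1/2+1/\gamma)}$ (Carl, 1981; Kühn, 2005), so Corollary 1 applies in exactly the same range. Throughout that range, every such estimate with $1\le\gamma<\infty$ is consistent in $\ell_\gamma$.

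## 5 Conclusion

Minimizing the eGE recovers the coefficients under identification alone when noise enters the penalized path gradually. For ridge regression with a regular spectrum, this condition is also necessary. The one-standard-error rule recovers the coefficients without it.

The proofs use Gaussian regressors and convex penalties, so $\gamma<1$ is not covered. Necessity is established only for ridge regression under validation with eventually monotone eigenvalue ratios. We do not claim that (2) is necessary for other penalties or for irregular spectra.

## Appendix 1

We write $\lesssim$ for inequality up to a constant independent of $n$, and $\asymp$ when it holds in both directions. For bounded $T\subset\mathcal B$, let $w(T)=\mathbb E\sup_TG$ and $\mathrm{rad}(T)=\sup_T|v|$. The same symbols denote Gaussian width and Euclidean radius in $\mathbb R^n$.

We use the Dudley, Sudakov and Sudakov–Fernique inequalities, and the following two facts (Ledoux and Talagrand, 1991; Bogachev, 1998; Gordon, 1985).

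- (*Concentration*) If a measurable function $Z(G)$ changes by at most $|a|$ under every shift $G\mapsto G+\langle a,\cdot\rangle$, then $\mathrm{var}(Z)\le1$ and $P(|Z-\mathbb EZ|\ge r)\le2e^{-r^2/2}$.
- (*Chevet–Gordon*) For bounded $S\subset\mathbb R^n$,

$$\mathbb E\sup_{y\in S,\,v\in T}y^TXv\le\mathrm{rad}(S)w(T)+w(S)\mathrm{rad}(T),$$

$$\mathbb E\inf_{\|y\|_2=1}\sup_{v\in T}y^TXv\ge w(T)-\sqrt n\,\mathrm{rad}(T).$$

**Proof of Lemma 1.** The ball $U$ is compact and metrizable under coordinatewise convergence. Almost surely $x$ lies in $c_0$ or in $\ell_{\gamma/(\gamma-1)}$, respectively, so $b\mapsto x\cdot b$ is continuous on $U$ in that topology. By Fernique's theorem and dominated convergence, the identity map into $(U,|\cdot|)$ is continuous. It is injective, and hence a homeomorphism. This gives A2. Under the hypothesis of A4, $b_m\to b$ coordinatewise, and the Riesz–Scheffé lemma gives convergence in norm. ∎

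**Proof of Lemma 2.** Continuity of $G$ on $U$ gives a finite random $A$ with $G(v)\le A|v|+t\|v\|/2$. The objective therefore tends to $-\infty$ with $\|v\|$. It is upper semicontinuous on the compact multiples of $U$ and strictly concave, so $f_t$ exists and is unique.

Part 1 is the first-order condition. It shows that the maximal value is $|f_t|^2$. That value is convex in $t$ with subgradient $-2\|f_t\|$, and it vanishes for $t\ge\sup_UG$. This gives part 2.

For part 3, note that part 1 gives $\langle f_s-f_t,f_t\rangle\ge(t-s)\|f_t\|\ge0$ for finite $t$. Hence $|f_s-f_t|\le Z$, which also holds for $t=\infty$. Under a shift by $a$, the proximal point $f_t$ is 1-Lipschitz in $a$, and the maximal value has gradient $2f_t$. Thus $Z^2$ has gradient $2(f_s-f_t)$, of length at most $2Z$, and so $Z$ is 1-Lipschitz. Concentration gives $d(t)<\infty$ and part 3. ∎

By Lemma 2(2), condition (2) implies the following for some $A>0$, for fixed $L>1$, and for $q\le1$ and small $t$:

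$$\rho(qt)\lesssim q^{-A}\rho(t),\quad t\rho(t)\lesssim d(t)-d(2t),\quad d(t/2)\lesssim d(t),\quad d(t)-d(Lt)\gtrsim\log L.\tag{A.1}$$

Also $d(t)=o(\rho(t))$ as $t\to0$, because $d(t)\le2z\rho(t)+d(z)$ for each fixed $z>t$ and $\rho(t)\to\infty$.

We need four auxiliary lemmas.

**Lemma 3 (The penalized path).** *Let $R_t(v)=G(v)-\langle h_t,v\rangle_n$. Then*

$$|R_t(v)|\le t\|v\|,\qquad R_t(h_t)\ge te_t,\qquad|e_t|\le\|h_t\|\le e_t+2\|\theta\|,\tag{A.2}$$

$$|h_s-h_t|_n^2\le D_s-D_t\le2t(e_s-e_t)\qquad(s<t).\tag{A.3}$$

*Proof.* The first-order condition for (3) is $|R_t(v)|\le t\|v\|$ together with $R_t(\theta+h_t)=t\|\theta+h_t\|$. With the triangle inequality, this gives (A.2). It also gives

$$D_s-D_t=2R_s(h_s-h_t)+|h_s-h_t|_n^2\ge2s(e_s-e_t)+|h_s-h_t|_n^2.$$

Optimality of $h_t$ gives $D_s-D_t\le2t(e_s-e_t)$. The two bounds force $e_s\ge e_t$, and (A.3) follows. ∎

**Lemma 4 (Sample and population inner products).** *Let $[\cdot]\ge|\cdot|$ be a norm whose unit ball $T$ is bounded in $\mathcal B$ and satisfies $w(T)\lesssim\sqrt N$, where $N=O(n)$. Then*

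$$\delta_n:=\sup_{a,b\in T}|\langle a,b\rangle_n-\langle a,b\rangle|=O_P(\sqrt{N/n}).$$

*This applies to $[v]=|v|+\tau\|v\|/\sqrt N$ whenever $N\ge d(\tau)$.*

*Proof.* Let $X'$ be an independent copy of $X$, so that $X_\pm=(X\pm X')/\sqrt2$ are independent copies as well. We have

$$(Xa)^TXb-(X'a)^TX'b=(X_+a)^TX_-b+(X_-a)^TX_+b.$$

Jensen's inequality gives $\mathbb E\delta_n\le(2/n)\,\mathbb E\sup_{a,b\in T}(X_+a)^TX_-b$. Apply Chevet's bound to $X_-$ with $S=X_+T$. Since $\mathbb E\,\mathrm{rad}(S)\le\sqrt n+w(T)$ and $\mathbb Ew(S)\le\sqrt n\,w(T)$, we obtain $\mathbb E\delta_n\le4w(T)/\sqrt n+2w(T)^2/n$. The last assertion follows from $G(v)\le|f_\tau||v|+\tau\|v\|$. ∎

**Lemma 5 (Comparison with the pure-noise fit).** *Let $\tau,\bar t,N$ be deterministic, with $N\ge\max(1,d(\tau))$, $\bar t\sqrt n=O(N)$ and $N=o(\sqrt n)$. Then $|h_t|^2=O_P(N)$ uniformly over $t\in[2\tau,\bar t]$. There is $\zeta_n=o_P(1)$ such that, with probability tending to one, for all such $t$, all $v$ and all $0<q\le1/4$,*

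$$|\langle h_t,v\rangle_n-\langle h_t,v\rangle|\le\zeta_n(|v|+\tau\|v\|),\tag{A.4}$$

$$e_t\le3\|f_{qt}\|+4(q+\zeta_n)\|\theta\|+2\zeta_n/t,\qquad\|f_{2t}\|\le5\|h_t\|+2\zeta_n/t.\tag{A.5}$$

*Proof.* By (A.2), $|h_t|_n^2+te_t\le G(h_t)\le|f_\tau||h_t|+\tau\|h_t\|$. Therefore

$$|h_t|_n^2+\tau\|h_t\|\le|f_\tau||h_t|+2t\|\theta\|=O_P(\sqrt N)|h_t|+O(N).$$

In the norm of Lemma 4, this gives $[h_t]=O_P(|h_t|+\sqrt N)$. Since $|h_t|^2\le|h_t|_n^2+\delta_n[h_t]^2$, both $|h_t|$ and $[h_t]$ are $O_P(\sqrt N)$. Thus (A.4) holds with $\zeta_n=\delta_n\sup_t[h_t]=O_P(N/\sqrt n)$.

Now let $s>0$ and $v=f_s-h_t$. Write $|v|^2=\{G(v)-\langle h_t,v\rangle\}-\{G(v)-\langle f_s,v\rangle\}$. By (A.2), (A.4) and Lemma 2(1),

$$|v|^2\le t\|f_s\|-te_t-s\|f_s\|+s\|h_t\|+\zeta_n(|v|+\tau\|v\|).$$

When $\zeta_n\le1/4$, it follows that

$$te_t+(s-t)\|f_s\|\le s\|h_t\|+\zeta_n(1+t\|f_s\|+t\|h_t\|).$$

Taking $s=qt$ and $s=2t$, and using the last part of (A.2), gives (A.5). ∎

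We next rescale the test error. Let $\langle\cdot,\cdot\rangle_{te}$, $G'$ and $\sigma_{te}$ be the test-set analogues of $\langle\cdot,\cdot\rangle_n$, $G$ and $\sigma_n$. The eGE equals $\sigma_{te}^2+\sigma_n^2\Psi(h)/n$, where

$$\Psi(h)=|h|_{te}^2-2c_nG'(h),\qquad c_n=\frac{\sigma_{te}}{\sigma_n}\sqrt{\frac n{n_{te}}}.$$

The constants $c_n$ have a finite positive limit.

Condition on the training set. Bernstein's inequality and a union bound show that, with probability tending to one,

$$|\langle a,a'\rangle_{te}-\langle a,a'\rangle|\lesssim\sqrt{\frac{\log n}n}\,|a||a'|,\qquad|G'(a)|\lesssim\sqrt{\log n}\,|a|\tag{A.6}$$

for all $a,a'$ among the grid errors $h_t$ and their differences. In particular, on the grid,

$$\tfrac12|h_t|^2-C\log n\le\Psi(h_t)\le2|h_t|^2+C\log n.\tag{A.7}$$

**Lemma 6 (A benchmark penalty).** *Assume A1–A3.*

1. *There is a deterministic grid point $\lambda^*$ at which, on every training set and on the full sample, $|b_{\lambda^*}-\beta|^2=o_P(n^{-1/2})$ and $\|b_{\lambda^*}\|\le\|\beta\|+o_P(1)$. Moreover, $\mathrm{CV}(\lambda^*)-\mathrm{CV}(\hat\lambda)=o_P(n^{-1/2})$.*
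2. *Suppose a random grid point $\tilde\lambda$ satisfies $\mathrm{CV}(\tilde\lambda)\le\mathrm{CV}(\hat\lambda)+o_P(1)$, and its training-set and refitted estimates have norm $O_P(1)$. Then they all converge to $\beta$ in the prediction norm, in probability.*

*Proof.* Take $z_n\to0$ so slowly that $z_n\ge n^{-1/8}$ and $d(z_n^2)\le n^{1/4}$. Choose $\lambda^*$ with $t\asymp z_n$. Lemma 5, with $\tau=z_n^2$ and $N=z_n\sqrt n$, gives $|h_t|^2=O_P(z_n\sqrt n)$. The inequality

$$te_t\le|f_\tau||h_t|+\tau(e_t+2\|\theta\|)$$

then gives $e_t\le o_P(\sqrt n)$. Together with (A.7), this proves part 1.

In part 2, (A.7) and part 1 give the claim for a training-set estimate $b$. Its first-order condition gives $\tilde\lambda\|b\|=2(Y-Xb)^TXb/n$. The right side tends to zero by Lemma 4 applied to a fixed ball. Since $\|b\|\gtrsim|b|\to|\beta|$, we get $\tilde\lambda\|\beta\|=o_P(1)$. The refit therefore has training error at most that of $\beta$ plus $o_P(1)$. Uniform convergence on fixed balls completes the proof. ∎

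**Proof of Proposition 1.** By (2), $t\to0$ and $\rho(t)\asymp\eta\sqrt n$, with constants independent of $\eta$. Hence $1/t=O(\sqrt n)$, $t\sqrt n=O(d(t))$ and $d(t)=o(\sqrt n)$. Lemma 5 applies with $\tau=t/2$ and $N=d(t/2)$, and gives the bound on $|h_t|$.

By Markov's inequality and (A.1), $\|f_{qt}\|\lesssim q^{-A}\eta\sqrt n/\alpha$ with probability at least $1-\alpha/2$. Insert this in (A.5) with $q=\min(1/4,\eta^{1/(A+1)})$ to obtain $\varphi_\alpha$.

For a large constant $L=L(\alpha)$, Lemma 2 and (A.1) give, with probability at least $1-\alpha/2$,

$$2Lt\|f_{2t}\|\ge|f_{2t}|^2-|f_{Lt}|^2\ge\tfrac12\{d(2t)-d(Lt)\}\gtrsim t\rho(t).$$

The second part of (A.5) now gives the lower bound on $\|h_t\|$. ∎

**Proof of Proposition 2.** Write $h_1=h_{t_1}$ and suppose that (4) holds. For an integer $L\ge3$, put

$$t_2=2t(\varepsilon),\qquad t_0=2^Lt_2,\qquad m(t)=d(t)-d(t_0).$$

In Steps 1–4, implied constants may depend on $\varepsilon_0$ but not on $\alpha,L,\varepsilon$ or $\eta$. We first fix $L$ large, then take $\omega_0$ to be a small multiple of $2^{-L}$, and then let $n\to\infty$.

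*Step 1: Preliminary bounds.* For $t\le4t_2$, condition (2) gives $m(t)\gtrsim\log(t_0/t)$, $m(t)\gtrsim t\rho(t)$ and $m(t/2)\lesssim m(t)$. Since $\rho(t_2)\gtrsim\varepsilon\sqrt n$, for $t\le t_2$ we have

$$t\|\theta\|\lesssim m(t),\qquad t_0\|h_1\|\lesssim2^L\omega_0\,m(t).\tag{A.8}$$

Apply Lemma 2(3) to the pairs $(2^{-k}t_0,t_0)$ with $k\ge L-2$. The failure probabilities sum to at most $\sum_{k\ge L-2}Ce^{-ck}\le\alpha/3$. Outside these events, monotonicity gives

$$|f_s|^2-|f_{t_0}|^2\asymp m(s),\qquad s\|f_s\|\le|f_{s/2}|^2-|f_s|^2\lesssim m(s)\qquad(s\le4t_2).\tag{A.9}$$

By Proposition 1, we can choose $N=o(\sqrt n)$ with $\log n+d(t_1)+d(t_2)=o(N)$. Define $\tau$ by $d(\tau)=N$. Lemma 5 applies with $\bar t=\max(t_1,t_2)$, and both $t_1$ and $t_2$ exceed $2\tau$ for large $n$. From (A.2), (A.5), (A.8) and (A.9),

$$t\|h_t\|\lesssim m(t)\qquad(2\tau\le t\le t_2).\tag{A.10}$$

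Steps 2–4 treat this range of $t$. Write $a_t=h_t-h_1$.

*Step 2: Separation.* Let $v=f_{2t}-h_1$. Lemma 2(1) gives $|\langle f_{2t}-f_{t_0},h_1\rangle|\le2t_0\|h_1\|$. Hence, by (A.8) and (A.9),

$$|v|^2\ge|v|^2-|f_{t_0}-h_1|^2\ge|f_{2t}|^2-|f_{t_0}|^2-4t_0\|h_1\|\gtrsim m(t).$$

By (A.2) and (A.4), $G(v)-\langle h_t,v\rangle\le2t\|v\|+\zeta_n|v|$. By Lemma 2(1), $G(v)-\langle f_{2t},v\rangle\ge2t(\|f_{2t}\|-\|h_1\|)$. Subtracting gives

$$\langle a_t,v\rangle=|v|^2+\langle h_t-f_{2t},v\rangle\ge|v|^2-4t\|h_1\|-\zeta_n|v|\ge\tfrac12|v|^2.$$

Therefore

$$|a_t|^2\gtrsim m(t).\tag{A.11}$$

*Step 3: Alignment.* Since $e_{t_1}\ge0$, (A.2) gives

$$\langle a_t,h_1\rangle_n=R_{t_1}(h_1)-R_t(h_1)\ge-t\|h_1\|.$$

By (A.4), (A.8) and (A.10), passing to $\langle a_t,h_1\rangle$ costs at most $\zeta_n(|a_t|+Cm(t))$. Thus (A.8) and (A.11) give $\langle a_t,h_1\rangle\ge-|a_t|^2/8$. Using (A.6) and $|h_1|^2=o_P(\sqrt n)$, we obtain on the grid

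$$\Psi(h_t)-\Psi(h_1)=|a_t|_{te}^2+2\langle a_t,h_1\rangle_{te}-2c_nG'(a_t)\ge\tfrac12|a_t|^2-2c_nG'(a_t).\tag{A.12}$$

*Step 4: Test noise.* For $k\ge0$, let $I_k$ be the set of grid points in $(2^{-k-1}t_2,2^{-k}t_2]$ that are at least $2\tau$, and let $m_k=m(2^{-k}t_2)$. For nonempty $I_k$ we have $L+k\lesssim m_k\le N$.

By (A.3) and (A.10), $D_t$ varies by $O(m_k)$ on $I_k$. For $s,t\in I_k$ we also have $\tau\|h_s-h_t\|\lesssim m_k$. So Lemma 4 and (A.3) give

$$|h_s-h_t|^2\lesssim|D_s-D_t|+\delta_nm_k.$$

By (A.11), all $|a_t|$ with $t\in I_k$ are therefore comparable to their minimum $r_k$, and $r_k^2\gtrsim m_k$.

Condition on the training set. Compare $G'(a_t)$ with a multiple of $W(D_t-\min_{I_k}D)+\sqrt{\delta_nm_k}\,Z_t$, where $W$ is a Brownian motion and the $Z_t$ are independent standard normals. Since $\delta_n\log n=o_P(1)$, the Sudakov–Fernique inequality gives $\mathbb E\max_{I_k}G'(a_t)\lesssim\sqrt{m_k}$. For large $L$, concentration then yields

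$$P\Big(\max_{I_k}G'(a_t)\ge\frac{r_k^2}{4c_n}\Big)\le2e^{-cr_k^2}\le2e^{-c'(L+k)}.$$

These probabilities sum to at most $\alpha/3$. Outside these events, (A.12) is strictly positive.

*Step 5: Very small penalties.* We show that $|h_t|^2\gtrsim N$ for all $t<2\tau$, with constants that may now depend on $\alpha$. Since $|h_1|^2+\log n=o_P(N)$, the proposition then follows from (A.7).

Define $\tau_0$ by $d(\tau_0)=100n$. As in (A.9), with probability tending to one, $|f_s|^2\asymp d(s)$ and $s\|f_s\|\lesssim d(s)$ for all $s\le2\tau$. Apply Lemma 4 with $\tau_0$ and $100n$. With probability at least $1-\alpha/3-o(1)$, it gives $|f_s|_n^2\le M|f_s|^2$ on $[\tau_0,2\tau]$ for a constant $M\ge1$.

Let $s=\max(t,\tau_0)$. Compare $h_s$ with $f_s/M$ in (3), and use $s\|\theta\|=o(N)$. This gives

$$2G(h_t)\ge D_t\ge D_s\ge|f_s|^2/M-2s\|\theta\|\gtrsim d(s).\tag{A.13}$$

Suppose first that $t\ge\tau_0$. By (A.2), $t\|h_t\|\le G(h_t)+2t\|\theta\|$. Combining this with $G(h_t)\le|f_{t/2}||h_t|+t\|h_t\|/2$ gives

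$$G(h_t)\le2|f_{t/2}||h_t|+2t\|\theta\|.$$

With (A.13), this yields $|h_t|^2\gtrsim d(t)\gtrsim N$.

Suppose next that $t<\tau_0$. Let $T=\{v\in U:|v|\le r\}$ with $r=\tau_0/(4\sqrt n)$. Rescaling $f_{\tau_0}$ shows that $\sup_TG\ge\min(\tau_0,r|f_{\tau_0}|)$, so $w(T)\ge(1-o(1))\tau_0$. By Gordon's bound and concentration, the compact convex set $XT$ contains the Euclidean ball of radius $\tau_0/2$ with probability tending to one.

Consequently some $h$ with $\|h\|\le2n/\tau_0$ satisfies $Xh=\sqrt n\,u/\sigma_n$, and so fits the training set exactly. Optimality gives $\|\theta+h_t\|\le\|\theta+h\|$, and hence $\tau_0\|h_t\|\lesssim n$. For a small constant $q$, combine (A.13) with

$$G(h_t)\le|f_{q\tau_0}||h_t|+q\tau_0\|h_t\|$$

and $d(q\tau_0)=O(n)$. This gives $|h_t|^2\gtrsim n$. ∎

**Proof of Theorem 1.** Fix $\alpha$. Given $\eta$, let $\lambda_1$ be the grid point nearest to $3\sigma t(\eta)/\sqrt n$. For large $n$, its rescaled value $t_1$ lies in $[t(\eta),2t(\eta)]$ on every training set. We arrange (4) as follows.

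For part 1, take $\eta$ so large that $c_\alpha\eta\sqrt n>2\|\theta\|$. Proposition 1 and (A.2) give $e_{t_1}\ge0$ and $\|h_{t_1}\|\le C\sqrt n$ with probability at least $1-\alpha-o(1)$. Take $\varepsilon_0=1$ and $\varepsilon\ge\max(1,C/\omega_0)$.

For part 2, let $\varepsilon=\varepsilon_0>0$ be arbitrary. Proposition 1 gives $|b_{\lambda_1}-\beta|=o_P(1)$. If $\eta$ is small, its bound on $e_{t_1}$ and A4 give $\|h_{t_1}\|\le\omega_0\varepsilon\sqrt n$. On the event $e_{t_1}<0$, A4 would give $\|h_{t_1}\|=o_P(\sqrt n)$, contrary to the lower bound in Proposition 1. So (4) again holds with probability at least $1-\alpha-o(1)$.

Now apply Proposition 2 to each training and test pair, with $K=1$ for validation. With probability at least $1-2K\alpha-o(1)$, we have $\hat\lambda>3\sigma t(\varepsilon)/\sqrt n$. The rescaled value of $\hat\lambda$ then exceeds $t(\varepsilon)$ on each training set. The same is true on the full sample, because $t(\varepsilon)$ is nonincreasing in the sample size. By monotonicity of $e_t$ and Proposition 1,

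$$P\{\|b_{pen}\|\le\|\beta\|+2\sigma\varphi_\alpha(\varepsilon)\}\ge1-(2K+1)\alpha-o(1).$$

Thus $\|b_{pen}\|=O_P(1)$, and Lemma 6(2) completes part 1. In part 2, letting $\varepsilon\to0$ and then $\alpha\to0$ gives $\|b_{pen}\|\le\|\beta\|+o_P(1)$. Now apply A4. ∎

**Proof of Corollary 1.** Let $w_r=w(\{v\in U:|v|\le r\})$. Dudley's bound gives $w_r\lesssim r^{1-a/2}$. For a large constant $C$, some piece of a minimal cover of $U$ at radius $r$ requires $\exp(cr^{-a})$ balls of radius $r/C$. Translating and halving that piece, Sudakov's inequality gives $w_r\gtrsim r^{1-a/2}$.

Lemma 2(1) gives $w_r\le r\sqrt{d(t)}+t$, so $d(w_r/2)\ge w_r^2/(4r^2)$. Conversely, let $t=2w_r$. With probability at least $1/2$, we have $G(v)\le t(\|v\|+|v|/r)$ for all $v$, and then $|f_t|\le t/r$. Since $\mathrm{var}|f_t|\le1$, it follows that $d(2w_r)\lesssim1+w_r^2/r^2$.

Hence $d(t)\asymp t^{-2a/(2-a)}$. Finally, $t\rho(t)\le d(t/2)$ and $2Ct\rho(t)\ge d(t)-d(Ct)\ge d(t)/2$ for a large constant $C$. So $t\rho(t)\asymp d(t)$, which implies (2). ∎

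**Proof of Theorem 2.** Work in the eigenbasis, so that $G(v)=\sum_j\sqrt{\mu_j}\,g_jv_j$ and $G'(v)=\sum_j\sqrt{\mu_j}\,g_j'v_j$ with independent standard normals $g_j,g_j'$. Put $w_j=w_j(\kappa)=\kappa/(\mu_j+\kappa)$.

***Part 1.*** Let

$$F(\kappa)=\sum_{\mu_j<\kappa}\mu_j,\qquad T(\kappa)=\sum_j\mu_jw_j^2,\qquad\hat T(\kappa)=\sum_j\mu_jw_j^2g_j^2.$$

If $C$ is the supremum in (5), then $\mu_k\le C\mu_{k+1}$. Hence $T(\kappa)\gtrsim\kappa$ for $\kappa\le\mu_1$. For such $\kappa$, splitting the sum of squares in (5) at $\kappa/(2C)$ gives

$$F\big(\kappa/(2C)\big)\le\big(1-1/(2C)\big)F(\kappa).$$

Therefore $F(q\kappa)\lesssim q^c\{F(\kappa)+\kappa\}$ for some $c\in(0,1]$, all $\kappa>0$ and all $q\le1$. Since $T(\kappa)=2\int_0^\infty F(\kappa z)(1+z)^{-3}dz$, we obtain

$$T(q\kappa)\lesssim q^c\,T(\kappa)\qquad(q\le1,\ \kappa\le\mu_1).\tag{A.14}$$

A nonzero $f_t$ has coordinates $\sqrt{\mu_j}\,g_j/(\mu_j+\hat\kappa)$, where $\hat\kappa=t/\|f_t\|$ solves $\hat T(\hat\kappa)=t^2$. So $\|f_t\|\ge t/z$ exactly when $\hat T(z)\ge t^2$.

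For small $t$, define $\kappa$ by $T(\kappa)=t^2$. Markov's inequality with exponent $2/c$ and (A.14) give $P\{\|f_t\|\ge t/(q\kappa)\}\lesssim q^2$. For a large constant $L$, (A.14) gives $T(L\kappa)\ge4t^2$, and the Paley–Zygmund inequality gives $P\{\|f_t\|\ge t/(L\kappa)\}\ge1/12$. Thus $\rho(t)\asymp t/\kappa$.

Doubling $t$ multiplies $\kappa$ by at most $L$, and $t\rho(t)\asymp T(\kappa)/\kappa\gtrsim1$. This proves (2), and Theorem 1 applies.

***Part 2.*** *Step 1: A category argument.* With Gaussian errors, the law of the data is continuous in $\beta$ in total variation. The sets

$$\{\beta:P_\beta(\|b_{pen}\|>M)\le\alpha_0\text{ for all }n\ge m\},\qquad m,M\in\mathbb N,$$

are therefore closed, and it suffices to show that they have empty interior.

Fix $M$ and a ball in $\ell_2$. We will find sample sizes $n\to\infty$ and points $\beta=\beta_n$ in the ball for which $\liminf P(\|b_{pen}\|>M)$ is at least a positive constant that depends on neither $M$ nor the ball. By moving coordinates of the center away from zero, we may prescribe lower bounds on the $|\beta_j|$ whose squares have a sufficiently small sum.

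*Step 2: Reduction to independent coordinates.* A solution of (1) is the ordinary ridge estimate with parameter $\kappa=\lambda/(2\|b_\lambda\|)\in(0,\infty]$, and its norm is nonincreasing in $\kappa$. Conversely, a nonzero ridge estimate solves (1) with $\lambda=2\kappa\|b\|$. Its rescaled error $h(\kappa)$ satisfies

$$\langle h,v\rangle_n+\kappa(\theta+h)^Tv=G(v)\qquad\text{for all }v.$$

Let $h^\circ(\kappa)$ solve the same equation with $\langle\cdot,\cdot\rangle$. With $a_j=\sqrt{\mu_j}\,\theta_j$,

$$\sqrt{\mu_j}\,h_j^\circ=(1-w_j)g_j-w_ja_j.$$

Put $B(\kappa)=\sum_ja_j^2w_j^2\le\kappa\|\theta\|^2$ and $\Psi^\circ(\kappa)=|h^\circ|^2-2c_nG'(h^\circ)$.

We will choose $\kappa_0\to0$ such that $N=\sum_j\mu_j/(\mu_j+\kappa_0)$ satisfies

$$1+n\kappa_0\lesssim N=o(n),\qquad\kappa_0\ge n^{-3/2}.$$

Let $[v]^2=|v|^2+\kappa_0\|v\|^2$. Lemma 4 applies to this norm on both samples, and $|G'(v)|\le O_P(\sqrt N)[v]$. For $\kappa\ge\kappa_0$, we have $[h^\circ]^2\lesssim O_P(N)+B(\kappa)$. Subtract the two equations and take $v=h-h^\circ$. Uniformly over $\kappa\ge\kappa_0$, this gives

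$$[h-h^\circ]\le2\delta_n[h^\circ],\qquad|\Psi(h(\kappa))-\Psi^\circ(\kappa)|\le O_P(\sqrt{N/n})\,\{N+B(\kappa)\}.\tag{A.15}$$

*Step 3: Rounding to the grid.* In both cases below, the estimate at $\kappa_0$ has norm tending to infinity. Its penalty $\lambda$ is then at least $n^{-3/2}$, and $\lambda=o_P(1)$ because $[h]^2=O_P(N)$. Let $\lambda'\ge\lambda$ be the next grid point and $h'$ its error.

The residual of (1) is the projection of $Y$ onto $\lambda$ times a fixed closed convex set containing zero. Since projections are nonexpansive, the two residuals differ by at most $2\|Y\|_2(\lambda'-\lambda)/\lambda$. Expand the ridge objective at $h=h(\kappa_0)$ and use $\|\theta+h'\|\le\|\theta+h\|$. This gives

$$|h'-h|_n^2+\kappa_0\|h'-h\|^2\le D(h)-D(h')=O_P(n^{-3/2}).$$

Hence $\Psi(h')-\Psi(h)=o_P(1)$, and we may treat $\kappa_0$ as a grid point.

*Step 4: The slope of the criterion.* A dot denotes differentiation in $\log\kappa$. Since $\dot w_j=w_j(1-w_j)$,

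$$\dot\Psi^\circ=\dot B+Z-2\sum_jw_j(1-w_j)^2g_j^2+2c_n\sum_jw_j(1-w_j)g_jg_j'.$$

Here $\dot B=2\sum_ja_j^2w_j^2(1-w_j)$, and

$$Z=2\sum_ja_jw_j(1-w_j)\{(2w_j-1)g_j+c_ng_j'\}$$

is centered Gaussian with variance $\lesssim\dot B$. Let $V=\sum_jw_j(1-w_j)^2$. Let $\xi$ be $(|Z|-\dot B/2)_+$ plus the absolute values of the last two terms in $\dot\Psi^\circ$. Then

$$\dot\Psi^\circ\ge\tfrac12\dot B-\xi,\qquad\mathbb E\xi\lesssim\min(\dot B^{1/2},\dot B^{-1})+V+\sqrt V.\tag{A.16}$$

The same holds if all sums are restricted to $j\le k$.

If $\mu_k/\mu_{k+1}$ has a limit in $(1,\infty)$, then (5) holds. So two cases remain.

*Step 5: The ratios decrease to 1.* Put

$$Q_1=\sum_{j>k}\mu_j/\mu_k,\qquad Q_2=\sum_{j>k}\mu_j^2/\mu_k^2\gtrsim1,$$

and let $k\to\infty$ along a subsequence on which $Q_1/Q_2\to\infty$. Write $\mu=\mu_k$ and $\kappa_0=\mu/2$.

The spacings of $\log\mu_j$ are eventually nonincreasing. So each interval $[2^l\mu,2^{l+1}\mu)$ with $l\ge0$ contains at most $O(1)$ more eigenvalues than $[\mu/2,\mu)$, and hence $O(Q_2)$ of them. It follows that $V(\kappa)\lesssim Q_2$ for $\kappa\ge\kappa_0$, and that $Q_1\lesssim N\lesssim Q_1+Q_2\log(1/\mu)$.

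Choose $n$ so that $Q=n\mu$ satisfies $Q_2=o(Q)$, $Q=o(Q_1)$ and $Q_1\le Q\log(1/\mu)$. The requirements of Step 2 hold, $N\sqrt{N/n}=o(Q)$, and $n\lesssim\mu^{-2}$. At $\kappa=\mu$,

$$\mu\|h^\circ\|^2\ge\tfrac12\sum_jw_j(1-w_j)g_j^2-\mu\|\theta\|^2\gtrsim Q_1$$

with probability tending to one. By (A.15), the norm of the estimate at $\mu$ tends to infinity. So every estimate of norm at most $M$ has $\kappa\ge\mu$.

Select eigenvalues from $\mu$ up to order one, with successive ratios between 2 and a fixed constant. At those indices prescribe $|\beta_j|\gtrsim(\mu/\mu_j)^{1/4}$. With $\psi(\kappa)=(\min(\kappa,1)/\mu)^{1/4}$, this ensures

$$B(\kappa)-B(\kappa_0)\gtrsim Q\,\psi(\kappa)^2\qquad(\kappa\ge\mu).$$

For $z\ge1$ we have $V(z)\lesssim z^{-2}$ and $\dot B(z)\lesssim n/z$. Thus (A.16) gives

$$\mathbb E\int_{\kappa_0}^\infty\frac{\xi(z)}{\psi(z)}\,\frac{dz}z\lesssim Q_2+\mu^{1/4}\log n=o(Q).$$

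Integrate (A.16), and use (A.15) and $B(\kappa_0)\lesssim Q$. With probability tending to one, $\Psi(h(\kappa))-\Psi(h(\kappa_0))\gtrsim Q$ for all $\kappa\ge\mu$. Hence $P(\|b_{pen}\|>M)\to1$.

*Step 6: The ratios tend to infinity.* Let $k\to\infty$ and $\kappa_0=\mu_{k+1}$. Choose $n$ with $n\kappa_0\to0$, $n\mu_k\to\infty$ and $\kappa_0\ge n^{-3/2}$. Then $N\asymp k=O(\log n)$, so the error in the criterion in (A.15) is $o_P(1)(1+B(\kappa))$.

At $\kappa_0$ we have $\sqrt{\kappa_0}\,\|h\|\ge|g_{k+1}|/2-o_P(1)$. The norm of that estimate therefore tends to infinity, and estimates of norm at most $M$ have $\kappa\ge\kappa_0$.

Prescribe $|\beta_j|\gtrsim2^{j-k}$ for $j\le k$. Since $\mu_j\gtrsim8^{k-j}\mu_k$, this gives $a_j^2\gtrsim n\mu_k2^{k-j}$. Let a subscript $H$ denote sums over $j\le k$. The points $\mu_k,\dots,\mu_1$ cut $(0,\infty)$ into intervals $J_k,\dots,J_0$, where $J_i$ has upper endpoint $\mu_i$ and $\mu_0=\infty$. On $J_i$,

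$$V_H(z)\lesssim\frac z{\mu_i}+\mathbf 1_{\{i<k\}}\frac{\mu_{i+1}^2}{z^2},\qquad\dot B_H(z)\asymp A_iz^2+\frac{A_i'}z$$

for some $A_i,A_i'\ge0$. Split $J_i$ according to which term of $\dot B_H$ dominates. Then (A.16) gives $\mathbb E\int_{J_i}\xi_H\,dz/z\lesssim1$, with a constant independent of $\beta$. Therefore

$$\Xi=\sum_{i=0}^k(k-i+1)^{-2}\int_{J_i}\xi_H\,\frac{dz}z$$

has mean at most a constant $C_1$ that depends on neither $M$ nor the ball.

For $\kappa\in J_i$, we have $\int_0^\kappa\xi_H\,dz/z\le(k-i+1)^2\,\Xi$. If $i<k$, then also $B_H(\kappa)\ge a_{i+1}^2/4\gtrsim n\mu_k2^{k-i}$. Thus, with probability tending to one,

$$\Psi_H^\circ(\kappa)\ge\Psi_H^\circ(0)+\tfrac14B_H(\kappa)-\Xi\qquad\text{for all }\kappa.$$

For an estimate of norm at most $M$, (A.15) gives $\kappa_0\|h^\circ\|^2=o_P(1)(1+B(\kappa))$. Since $\sum_{j>k}\mu_j\lesssim\kappa_0$, the coordinates $j>k$ contribute $o_P(1)(1+B(\kappa))$ to $\Psi^\circ$. Also $B-B_H\le\kappa_0\|\theta\|^2\to0$. Every such estimate therefore satisfies

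$$\Psi(h)\ge\Psi_H^\circ(0)-\Xi-o_P(1).$$

At $\kappa_0$, we have $w_{k+1}=1/2$, while $B$, $\sum_{j\le k}w_j$ and $\sum_{j>k+1}(1-w_j)$ all tend to zero. Hence

$$\Psi(h(\kappa_0))=\Psi_H^\circ(0)+\tfrac14g_{k+1}^2-c_ng_{k+1}g_{k+1}'+o_P(1).$$

The events $\{\Xi\le2C_1\}$ and $\{\tfrac14g_{k+1}^2-c_ng_{k+1}g_{k+1}'\le-2C_1-1\}$ are independent. Their probabilities are bounded below independently of $M$ and the ball. On their intersection, up to an event of vanishing probability, validation selects an estimate of norm above $M$. ∎

**Proof of Theorem 3.** By Lemma 6(1), $\lambda^*$ meets the tolerance with probability tending to one. The selected penalty is then at least $\lambda^*$. By (A.3), its estimates have norm at most $\|\beta\|+o_P(1)$. Lemma 6(2) gives convergence in the prediction norm, and A4 gives convergence in the penalty norm.

It remains to check the usual tolerances, now without conditioning on the errors. Lemma 6(1) and (A.7) give $|b_{\hat\lambda}-\beta|^2=o_P(n^{-1/2})$ on each training set.

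Under validation, a union bound over the grid gives $\max_i|x_i\cdot(b_{\hat\lambda}-\beta)|=o_P(1)$ on the test set. The sample variance of the squared test errors therefore tends to $\mathrm{var}(u^2)$.

Under cross-validation, each fold's eGE equals its mean of $u_i^2$ plus $o_P(n^{-1/2})$. By the central limit theorem, $\sqrt n$ times the standard error across folds converges in law to a positive multiple of a $\chi_{K-1}$ variable.

In both cases $s_n$ has the required properties. ∎
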